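# Quasiconcavity of Segment Profits under Discrete Mixed Multinomial Logit Demand: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main structural result of Li, Webster, Mason and Kempf (2019) on pricing under discrete mixed multinomial logit (MMNL) demand. It asserts that, as functions of the purchase probabilities of a reference segment, the profit from that segment is concave and the profit from every other segment is quasiconcave. The second assertion is false as stated, so it has no proof at full strength. With two or more products, it fails for any segment that is more price sensitive than the reference segment toward some product. We give a short proof of the first assertion, and of the second when there is one product or the price sensitivities satisfy an explicit inequality, which holds in particular when they do not vary by segment. For two or more products, this inequality is the best possible condition in terms of the sensitivities and the segment's maximum profit. We also give an instance in which no continuous reparametrization of prices makes all segment profits quasiconcave. In the Intel data of the original study, quasiconcavity holds for three segments and fails for four.

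**Keywords:** *Pricing, Mixed Multinomial Logit, Quasiconcavity, Counterexample*

## 1 Introduction

A firm that posts one price list for several customer segments must balance the profits it earns from each. If a segment chooses by the multinomial logit (MNL) model, its profit is concave in its own purchase probabilities. Different segments, however, come with different purchase probabilities, and one would like a single set of variables in which all of their profits are well behaved.

Li et al. (2019) propose the purchase probability vector $\mathbf q^1$ of segment 1. They write the profit from a segment $k$ customer as $\hat R_k(\mathbf q^1)$, defined on the set $\Omega_1$ of vectors that arise from nonnegative markups. Their main structural result, Proposition 4 in the manuscript whose numbering we follow, amounts to the following.

**Claim Q.** *For all model parameters, $\hat R_1$ is concave and each $\hat R_k$ is quasiconcave on $\Omega_1$.*

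A small example shows that this is false. Take two products with zero cost. At price $p_i$, product $i$ has logit weight $2^{-p_i}$ in segment 1 and $4^{-p_i}$ in segment 2. The no-purchase option has weight 1. Table 1 compares three price vectors.

**Table 1: A Counterexample to Claim Q.**

| Prices | $\mathbf q^1$ | $\hat R_2(\mathbf q^1)$ |
|---|---|---|
| $(2,\infty)$ | $(1/5,\ 0)$ | $2/17$ |
| $(3,3)$ | $(1/10,\ 1/10)$ | $1/11$ |
| $(\infty,2)$ | $(0,\ 1/5)$ | $2/17$ |

The second probability vector is the midpoint of the other two, yet $1/11<2/17$. By continuity, the midpoint still has the lowest profit when $\infty$ is replaced by a large finite price.

We therefore cannot prove Claim Q as stated, and we prove a corrected version instead. The proof rests on one observation: the inequality "profit is at least $\alpha$" is separable across products. A single second derivative then gives both the concavity of $\hat R_1$ and the quasiconcavity of $\hat R_k$ under an explicit condition on the price sensitivities. With one product, no condition is needed. With more, the same derivative shows that the condition cannot be weakened without further information on product attractions. In particular, the proof covers every matrix of price sensitivities for which Claim Q holds regardless of the attractions. It uses no result of Li et al. (2019) and does not assume the concavity theorem for the MNL model.

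Section 2 discusses earlier work. Section 3 presents the corrected result and its limits, Section 4 applies it to the Intel data, and Section 5 concludes. Proofs are in the appendix.

## 2 Prior Research

Hanson and Martin (1996) observe that MNL profit need not be concave in prices. Concavity in purchase probabilities is due to Song and Xue (2007) and Dong et al. (2009), and to Li and Huh (2011) for product-specific sensitivities. Keller et al. (2014) develop convex formulations for general attraction models. The concavity of $\hat R_1$ is this known result, which we recover along the way.

Li et al. (2019, Appendix A.8) take MNL concavity as given and factor the map from $\mathbf q^1$ to the purchase probabilities of segment $k$ into two linear-fractional maps and a coordinatewise power map. They then follow convex sets forward and backward through all three. The error lies in the step asserting that inverse images of convex sets under the power map are convex. Membership is checked one coordinate at a time, which is valid for boxes but not for general convex sets. For instance, under $(z_1,z_2)=(x_1^2,x_2^2)$, the half-plane $z_1+z_2\ge 1/16$ pulls back to the outside of a disc. We know of no earlier correction, and the result is still reported in the literature review of Zhu et al. (2026).

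The closest correct argument that we know is that of Pham and Mai (2026, Section 3.1 and Proposition 2). For a single segment, they express revenue as a concave function of the logit weights divided by an affine one, which gives quasiconcavity in those weights. If sensitivities do not vary by segment, their argument, a linear-fractional change of variables and the MNL concavity theorem together yield Claim Q. We claim no novelty for that case. Our proof replaces the three steps by one identity and also allows sensitivities that vary by segment. Such variation is excluded in the approximation schemes of van de Geer and den Boer (2022) and Pham and Mai (2026).

Our tools are standard. Clearing the denominator at a fixed profit level is the device of Dinkelbach (1967), also used by Pham and Mai. We combine it with the perspective of a concave function (Boyd and Vandenberghe 2004, Section 3.2.6). The converse uses the second-order test for quasiconcavity (Arrow and Enthoven 1961). It is guided by the finding of Debreu and Koopmans (1982) that a separable quasiconcave function leaves little room for nonconcave terms.

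## 3 Analysis of the Segment Profit Functions

There are $n$ products and $m$ segments. Product $i$ has cost $c_i$, price $p_i$ and markup $\hat p_i=p_i-c_i\in[0,\infty]$. In segment $k$ it has attraction $A_{ik}=e^{a_{ik}}>0$ and price sensitivity $b_{ik}>0$. With $B_{ik}=A_{ik}e^{-b_{ik}c_i}$, the logit weights, choice probabilities and segment profit are

$$
v_{ik}=B_{ik}e^{-b_{ik}\hat p_i},\qquad
q_{0k}=\frac1{1+\sum_j v_{jk}},\qquad
q_{ik}=q_{0k}v_{ik},\qquad
r_k=\sum_i\hat p_iq_{ik}.
$$

When $\hat p_i=\infty$, both $v_{ik}$ and $\hat p_iv_{ik}$ take their limiting value 0. Total profit is $\sum_k w_kr_k$, where $w_k$ is the fraction of customers in segment $k$.

Write $\mathbf q^1=(q_{11},\dots,q_{n1})$, so that $q_{01}=1-\sum_iq_{i1}$. The domain in Claim Q is the polytope

$$
\Omega_1=\{\mathbf q^1:\ 0\le q_{i1}\le B_{i1}q_{01}\ \text{ for all } i\},
$$

on which $q_{01}>0$. The odds

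$$
x_i=q_{i1}/q_{01}=B_{i1}e^{-b_{i1}\hat p_i}\in[0,B_{i1}]
$$

determine the markups. Hence $r_k$ is a continuous function of $\mathbf q^1\in\Omega_1$, and this function is $\hat R_k$. Its maximum $\rho_k$ is the profit per customer that the firm would earn by pricing for segment $k$ alone.

### 3.1 Establishing Quasiconcavity

Fix a segment $k$ and a profit level $\alpha$. The quantity $\phi_i(x_i):=(\hat p_i-\alpha)v_{ik}$ is a continuous function of $x_i$ alone, and clearing the denominator of $r_k$ gives

$$
\frac{r_k-\alpha}{q_{0k}}=\sum_i\phi_i(x_i)-\alpha. \tag{1}
$$

Put $\delta_i=b_{i1}-b_{ik}$ and $y_i=\alpha+1/b_{ik}-\hat p_i$. For $x_i>0$ we have $d\hat p_i/dx_i=-1/(b_{i1}x_i)$, and $v_{ik}/x_i$ is a constant multiple of $e^{\delta_i\hat p_i}$. Therefore

$$
\phi_i'=-\frac{b_{ik}v_{ik}}{b_{i1}x_i}\,y_i,\qquad
\phi_i''=\frac{b_{ik}v_{ik}}{(b_{i1}x_i)^2}\,(\delta_iy_i-1). \tag{2}
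$$

**Proposition 1.** *(i) $\hat R_1$ is concave on $\Omega_1$. (ii) $\hat R_k$ is quasiconcave on $\Omega_1$ if $n=1$, or if*

$$
0\le(b_{i1}-b_{ik})\Big(\rho_k+\frac1{b_{ik}}\Big)\le1\quad\text{for all } i. \tag{3}
$$

*In particular, the conclusion of Claim Q holds whenever $b_{ik}=b_{i1}$ for all $i$ and $k$.*

The reason is that (3) makes every $\phi_i$ concave at every attainable profit level. Appendix A.1 supplies the remaining lines.

Condition (3) is easy to evaluate. For $\alpha\ge0$, formula (2) shows that $\phi_i$ is largest at $\hat p_i=\alpha+1/b_{ik}$. By (1), $\alpha=\rho_k$ exactly when the maximum of the right side of (1) is zero. Thus $\rho_k$ is the unique nonnegative solution of

$$
\rho_k=\sum_i\frac{B_{ik}}{b_{ik}}\,e^{-1-b_{ik}\rho_k}, \tag{4}
$$

an equation due to Li and Huh (2011). The factor $\rho_k+1/b_{ik}$ in (3) is the optimal markup of product $i$ for segment $k$ alone. So (3) allows segment $k$ to be less price sensitive than segment 1, by at most the reciprocal of that markup.

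### 3.2 Limits of the Characterization

With two or more products, neither inequality in (3) can be relaxed.

**Proposition 2.** *Let $n\ge2$ and $k\ge2$.*

*(i) If $b_{ik}>b_{i1}$ for some $i$, then $\hat R_k$ is not quasiconcave on $\Omega_1$, whatever the other parameters.*

*(ii) If $\rho>0$ and $(b_{i1}-b_{ik})(\rho+1/b_{ik})>1$ for some $i$, then $A_{1k},\dots,A_{nk}$ can be chosen, with the other parameters unchanged, so that $\rho_k=\rho$ and $\hat R_k$ is not quasiconcave on $\Omega_1$.*

Part (ii) is an existence statement. We do not assert that every instance violating the upper bound in (3) fails to be quasiconcave. If $b_{ik}<b_{i1}$, however, part (ii) applies for all large $\rho$. Propositions 1 and 2 therefore give the exact range of sensitivities for which Claim Q is valid.

**Corollary 1.** *Fix the costs and price sensitivities. The conclusion of Claim Q holds for all attractions if and only if $n=1$ or $b_{ik}=b_{i1}$ for all $i$ and $k$.*

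One might hope to recover the general claim by choosing another reference segment, or other variables altogether. The next proposition rules this out.

**Proposition 3.** *Let $n=m=2$, $c_i=0$, $A_{ik}=1$, $b_{i1}=\log2$ and $b_{i2}=(\log2)/20$. Let $P$ be a continuous map from a convex subset of a Euclidean space into the price space $[0,\infty]^2$, whose image contains $(1,20)$ and $(20,1)$. Then $r_1\circ P$ and $r_2\circ P$ are not both quasiconcave.*

In this instance the firm does well in both segments by making one product cheap and the other expensive. To exchange the roles of the two products continuously, it must pass through equal prices, and no single price serves both segments well.

**Remark 1.** Two weaker statements hold for all parameters.

First, every local maximum of $\hat R_k$ is global, and its superlevel sets are connected. Indeed, Proposition 1(i) with segment $k$ as the reference shows that $r_k$ is concave in $(q_{1k},\dots,q_{nk})$, and this vector is related to $\mathbf q^1$ by a homeomorphism.

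Second, total profit is a weighted sum of $nm$ quasiconcave functions of the *prices*, on the region of positive finite markups. These are the terms $\hat p_iq_{ik}$. Their logarithms,

$$
\log\hat p_i+\log B_{ik}-b_{ik}\hat p_i-\log\Big(1+\sum_jB_{jk}e^{-b_{jk}\hat p_j}\Big),
$$

are concave by the familiar convexity of log-sum-exp.

## 4 Application

Li et al. (2019, Tables 2 and 3) report parameters for three Intel processors and seven segments, with zero costs. Taking the reported values as exact and segment 1 as the reference, we can settle Claim Q for every segment.

The function $\hat R_1$ is concave by Proposition 1(i). For product 1, segment 1 has sensitivity $0.00416$, while segments 2, 3, 4 and 5 have sensitivities $0.01840$, $0.00525$, $0.01165$ and $0.01015$. By Proposition 2(i), none of $\hat R_2,\dots,\hat R_5$ is quasiconcave on $\Omega_1$.

For segments 6 and 7, equation (4) gives $\rho_k\le\sum_ie^{a_{ik}-1}/b_{ik}$. Hence $\rho_6\le47+99+631<780$ and $\rho_7\le42+91+639<780$. Table 2 then verifies (3), so $\hat R_6$ and $\hat R_7$ are quasiconcave.

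**Table 2: Condition (3) for Segments 6 and 7 (Last Column Rounded Up).**

| $k$ | $i$ | $a_{ik}$ | $b_{ik}$ | $b_{i1}$ | $(b_{i1}-b_{ik})(780+1/b_{ik})$ |
|---|---|---|---|---|---|
| 6 | 1 | −0.8904 | 0.00325 | 0.00416 | 0.99 |
| 6 | 2 | −0.4310 | 0.00244 | 0.00312 | 0.81 |
| 6 | 3 | 0.8889 | 0.00142 | 0.00181 | 0.58 |
| 7 | 1 | −0.9804 | 0.00331 | 0.00416 | 0.92 |
| 7 | 2 | −0.4907 | 0.00248 | 0.00312 | 0.76 |
| 7 | 3 | 0.9163 | 0.00144 | 0.00181 | 0.55 |

The prices reported in that study come from a gradient method whose convergence argument does not use Claim Q. Our correction leaves those computations unchanged.

## 5 Conclusion

Segment profits under MMNL demand need not be quasiconcave in the purchase probabilities of a reference segment, and in some instances no continuous reparametrization of prices makes them all quasiconcave. The property does hold with one product, with segment-independent sensitivities, and more generally under condition (3). These cases, the concavity of the reference segment's profit and the sharpness of (3) all follow from the identity (1) and the derivatives (2).

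## A Appendix

### A.1 Proof of Proposition 1

*Proof.* Since $0\le\hat R_k\le\rho_k$, only levels $\alpha\in[0,\rho_k]$ need attention. For these, $y_i\le\rho_k+1/b_{ik}$, so (3) gives $\delta_iy_i\le1$. By (2), each $\phi_i$ is concave. Multiplying (1) by $q_{01}$ gives

$$
\frac{q_{01}}{q_{0k}}\big(\hat R_k(\mathbf q^1)-\alpha\big)=\sum_iq_{01}\,\phi_i\Big(\frac{q_{i1}}{q_{01}}\Big)-\alpha q_{01}. \tag{5}
$$

For concave $\phi$, the perspective $(s,t)\mapsto t\phi(s/t)$, $t>0$, is concave, because it is positively homogeneous and, by Jensen's inequality, superadditive. Since $q_{01}$ is affine in $\mathbf q^1$, the right side of (5) is concave on $\Omega_1$. The set where it is nonnegative is therefore convex, and this set is $\{\hat R_k\ge\alpha\}$. This proves (ii) under (3).

For $k=1$, condition (3) holds trivially, and at $\alpha=0$ the left side of (5) is $\hat R_1$. This proves (i).

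Finally, let $n=1$, without assuming (3). Since $y_1$ increases with $x_1$, formula (2) shows that $\phi_1'$ can change sign only from positive to negative. Thus $\{\phi_1\ge\alpha\}$ is an interval in $x_1$, and hence in $q_{11}=x_1/(1+x_1)$. By (1), it is the set $\{\hat R_k\ge\alpha\}$. ∎

### A.2 Proof of Proposition 2

*Proof.* Let $i$ be the product in the hypothesis, and fix $j\ne i$. Consider a point $\mathbf x$ at which all markups are positive and finite, and let $\alpha$ be the value of $r_k$ there. We first show that $\hat R_k$ is not quasiconcave if, at this point,

$$
T:=b_{jk}v_{jk}\,y_j^2\,(\delta_iy_i-1)+b_{ik}v_{ik}\,y_i^2\,(\delta_jy_j-1)>0.
$$

Let $\mathbf d=\phi_j'(x_j)\mathbf e_i-\phi_i'(x_i)\mathbf e_j$, where $\mathbf e_i$ and $\mathbf e_j$ are unit vectors. Hold $\alpha$ fixed and evaluate the right side of (1) along $\mathbf x+t\mathbf d$. At $t=0$ its value and first derivative vanish. By (2), its second derivative is

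$$
\phi_i''(\phi_j')^2+\phi_j''(\phi_i')^2=\frac{b_{ik}b_{jk}v_{ik}v_{jk}}{(b_{i1}b_{j1}x_ix_j)^2}\,T>0.
$$

Hence $r_k>\alpha$ at both points $\mathbf x^\pm=\mathbf x\pm t\mathbf d$ for small $t>0$. Write $S(\mathbf x)=1+\sum_lx_l$, so that $\mathbf q^1(\mathbf x)=\mathbf x/S(\mathbf x)$. Then $\mathbf q^1(\mathbf x)$ is the convex combination of $\mathbf q^1(\mathbf x^\pm)$ with weights $S(\mathbf x^\pm)/(2S(\mathbf x))$. Its profit is only $\alpha$, so $\hat R_k$ is not quasiconcave. It remains to find a point with $T>0$ in each case.

(i) Set $\hat p_l=\rho_k+1/b_{lk}+1$ for all $l\ne i$, and let $\hat p_i\to\infty$. Since $0\le\alpha\le\rho_k$, we have $-\rho_k-1\le y_j\le-1$ and $y_i=-\hat p_i+O(1)$. The first term of $T$ tends to $+\infty$, because $\delta_i<0$ and $v_{jk}$ is a positive constant. The second tends to 0, because $v_{ik}$ decays exponentially. Thus $T>0$ for large finite $\hat p_i$.

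(ii) For a probability vector $\boldsymbol\theta$ with positive entries, choose the attractions so that

$$
B_{lk}=\theta_l\,\rho\,b_{lk}\,e^{1+b_{lk}\rho}\quad\text{for all } l.
$$

By (4), $\rho_k=\rho$. Set $\hat p_j=\rho+1/b_{jk}+\eta$, and $\hat p_l=\eta$ for $l\ne j$. The quantities $\alpha$, $v_{lk}$, $y_l$ and $T$ extend continuously to all probability vectors $\boldsymbol\theta$ and all $\eta\ge0$, and $\alpha\le\rho$ throughout.

At $(\boldsymbol\theta,\eta)=(\mathbf e_j,0)$, we have $v_{jk}=\rho b_{jk}$ and $v_{lk}=0$ for $l\ne j$. Hence $\alpha=\rho$ and $\delta_iy_i=\delta_i(\rho+1/b_{ik})>1$. Fix $\eta>0$ small enough that $\delta_iy_i>1$ still holds at $(\mathbf e_j,\eta)$. There $v_{ik}=0$, $v_{jk}>0$ and $y_j=\alpha-\rho-\eta<0$, so $T>0$. By continuity, $T>0$ also for every $\boldsymbol\theta$ with positive entries that is close enough to $\mathbf e_j$. ∎

### A.3 Proof of Proposition 3

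*Proof.* At both $(1,20)$ and $(20,1)$,

$$
r_1=\frac{1/2+20\cdot2^{-20}}{3/2+2^{-20}}>\frac13,\qquad
r_2=\frac{10+2^{-1/20}}{3/2+2^{-1/20}}>4.
$$

Suppose both compositions are quasiconcave. Then $r_1>1/3$ and $r_2>4$ along the image under $P$ of a line segment joining preimages of these two price vectors. The continuous function $2^{-p_1}-2^{-p_2}$ changes sign along this path, so the path contains a point $(t,t)$ with $t\in[0,\infty]$.

If $t\le6$, then $r_2\le2t/3\le4$ at that point, since each logit weight is at most 1. If $6<t<\infty$, then $r_1\le2t\,2^{-t}\le3/16<1/3$. If $t=\infty$, then $r_1=0$. Each case is a contradiction. ∎
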